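# When Summable Subgradient Perturbations of a Projection Method Reach the Exact Constrained Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superiorization interlaces a projection method with summable steps aimed at reducing a convex objective. Summability keeps the limit feasible, but the limit need not be optimal. We determine the growth conditions under which optimality can also be guaranteed. The setting is an amalgamated projection method perturbed along normalized negative subgradients, on a consistent convex problem in $\mathbb R^n$ with a nonempty bounded solution set. We give one step-size rule, using no constants of the problem, whose iterates always approach the solution set. Suppose that the objective gap plus a multiple of the residual is at least $\psi(t)$ at distance $t$ from that set, with $\psi(t)/t$ positive and nondecreasing. Then the steps are summable if $\int_0^1 t\,dt/\psi(t)<\infty$. If the integral diverges, there is a planar problem with this growth near its minimizer, and a starting point, for which no summable steps succeed. For linear $\psi$, which covers linear programs, the rule converges linearly. We also construct linear systems on which the unperturbed method needs order $\varepsilon^{-2}$ sweeps to reach residual $\varepsilon$, whereas the perturbed method needs $O(\log(1/\varepsilon))$.

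**Index Terms**

Superiorization, projection method, summable perturbations, subgradient method, sharp minimum, tomographic optimization.

## I. INTRODUCTION

Let $C_1,\dots,C_m$ be closed convex subsets of $\mathbb R^n$ with nonempty intersection $C$, and let $\phi:\mathbb R^n\to\mathbb R$ be convex. The *constrained minimization problem* asks for a point of the set $X^*$ of minimizers of $\phi$ over $C$. We assume throughout that $X^*$ is nonempty and bounded. We write $\phi^*$ for the optimal value and put

$$r(x)=d(x,X^*),\qquad \operatorname{Res}(x)=\Big(\sum_{i=1}^m d(x,C_i)^2\Big)^{1/2}. \tag{I.1}$$

Let $P_i$ be the projection onto $C_i$. Following [1] and [2], an *amalgamator* consists of a finite set $\Omega$ of strings $\omega=(\omega_1,\dots,\omega_\ell)$ of indices, in which every index occurs at least once, and of positive weights $w(\omega)$ with sum one. It defines the operator

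$$\mathbf Px=\sum_{\omega\in\Omega}w(\omega)\,P_{\omega_\ell}\cdots P_{\omega_1}x. \tag{I.2}$$

One application of $\mathbf P$ is called a *sweep*. Cyclic projections (ART) and Cimmino's method are special cases.

Butnariu, Davidi, Herman and Kazantsev [1] proposed the iteration

$$x^{k+1}=\mathbf P(x^k+\beta_kv^k),\qquad v^k=-\frac{s^k}{\|s^k\|},\quad s^k\in\partial\phi(x^k), \tag{I.3}$$

with $v^k=0$ when $s^k=0$. They proved that it converges to a point of $C$ if $\sum_k\beta_k<\infty$. Their tomographic experiment showed two further effects. The iteration produced a lower objective value than a dedicated minimization algorithm, and it met the stopping criterion almost eight times sooner than the unperturbed method. The scheme grew into the superiorization methodology, which is generally presented as a heuristic and not as an exact minimization method [3], [4].

We ask when (I.3) can be exact with summable steps, how such steps can be found, and whether they can provably speed up the projection method.

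The steps will be chosen in *epochs* $j=1,2,\dots$, with parameters

$$N=N_j=2^j,\qquad \eta=\eta_j=N^{-1/4}.$$

A *test with step $\beta$* starts at the current iterate $x^a$ and performs iterations (I.3) with $\beta_k=\beta$. It is *passed* after $t$ iterations if

$$\|x^{a+t}-x^a\|\le\eta\beta t. \tag{I.4}$$

A *short test* performs $N$ iterations and checks (I.4) at $t=N$. A *long test* continues until the first $t\ge N$ for which (I.4) holds. Iterations made during tests are part of the sequence, and none is discarded.

**The step rule.** Start with $b=1$ and $T=1$. In epoch $j$, replace $b$ by $\min\{b,N^{-2}\}$ and proceed as follows.

1. Perform $N$ iterations with steps $b\exp(-i/T)$, $i=0,\dots,N-1$.
2. Perform a short test with step $b'=b\exp(-N/T)$. If it is passed, set $b=b'$ and end the epoch.
3. Replace $T$ by $\min\{2T,\sqrt N\}$. Perform a short test with step $b$. If it is passed, end the epoch.
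4. Set $b=N^{-2}$ and perform a long test with step $b$.

Each iteration costs one sweep and one subgradient. The rule uses no values of $\phi$ and no constants of the problem.

A *growth function* is a function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(t)/t$ is nondecreasing; we set $\psi(0)=0$. The problem has *growth* $\psi$ if, for some $L\ge0$,

$$\phi(x)-\phi^*+L\operatorname{Res}(x)\ge\psi(r(x)),\qquad\forall x\in\mathbb R^n. \tag{I.5}$$

Section IV shows that such a $\psi$ exists under the usual constraint qualifications, and that it can be taken linear for polyhedral problems.

In the main theorem, $R$ is the diameter of a ball containing $X^*$ and all the iterates, $G>0$ bounds the subgradients of $\phi$ on that ball, and $A\ge1$ is the constant of (II.5) below.

**Theorem 1.** *Let $X^*$ be nonempty and bounded. Generate $\{x^k\}$ by (I.3) and the step rule, with any amalgamator, starting point and choice of subgradients.*

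*(i) We have $r(x^k)\to0$.*

*(ii) If (I.5) holds, then $\{x^k\}$ converges to a point of $X^*$. For each $\varepsilon\in(0,R]$ there is an index $k(\varepsilon)$ such that $r(x^k)\le\varepsilon$ for all $k\ge k(\varepsilon)$, and*

$$\sum_{k<k(\varepsilon)}\beta_k\le 28A+2R+280\,G\int_{\varepsilon/4}^{R}\frac{t\,dt}{\psi(t)}. \tag{I.6}$$

*Moreover, $\sum_{k=0}^\infty\beta_k<\infty$ whenever*

$$\int_0^1\frac{t\,dt}{\psi(t)}<\infty. \tag{I.7}$$

*(iii) If (I.5) holds with $\psi(t)=\mu t$, put $\Theta=A\max\{1,G/\mu\}^2$. There is an index $k_1\le KR\,\Theta^{9/2}$, with $K$ an absolute constant, such that*

$$\max\{r(x^k),\beta_k\}\le\exp\Big(-\frac{k-k_1}{192\,\Theta}\Big),\qquad\forall k\ge k_1. \tag{I.8}$$

The integral in (I.6) cannot be avoided, even by steps chosen with full knowledge of the problem.

**Theorem 2.** *Let $\psi$ be a growth function with $\psi(t)\le t/4$. There is a problem in $\mathbb R^2$ with $m=1$, linear $\phi$ with unit gradient, $X^*=\{0\}$ and growth $\psi$, which has the following property. If $x^0=(t_0,y_0)\in C$ and $0<\varepsilon<t_0$, then for arbitrary nonnegative steps in (I.3),*

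$$\|x^M\|\le\varepsilon\quad\Longrightarrow\quad\sum_{k<M}\beta_k\ge\frac1{64}\int_{8\varepsilon}^{8t_0}\frac{t\,dt}{\psi(t)}. \tag{I.9}$$

*In particular, if (I.7) fails, no summable steps lead from $x^0$ to the minimizer.*

If (I.7) fails, then $\psi(t)\le t/4$ holds near zero, so Theorem 2 can be applied to $\min\{\psi(t),t/4\}$. Thus (I.7) is the exact threshold in terms of growth. For $\psi(t)=t^q$ it reads $q<2$. On either side of the threshold, the rule has the smallest possible worst-case total step size, up to constant factors in that size and in $\varepsilon$, and an additive constant.

The rule produces summable steps only where the problem permits them. A rule that observes only its own trajectory cannot be summable on all problems without failing on a polyhedral one.

**Theorem 3.** *Let $m=1$, $C=\mathbb R\times\{0\}$, $x^0=0$ and $\phi(t,y)=y+f(t)$ with $f$ convex, and use the subgradient $(f'_+(t),1)$. Consider a deterministic rule that chooses $\beta_k\ge0$ from $x^0,\dots,x^k$ and the values and subgradients of $\phi$ at these points. Suppose that its iterates converge to the minimizer whenever $f$ is piecewise linear, with finitely many pieces and a unique minimizer. Then $\sum_k\beta_k=\infty$ for some convex $f$ with a unique minimizer.*

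The closest result on summable steps is the alternative of Censor and Zaslavski [5]: either the limit is optimal, or the iterates are eventually strictly Fejér monotone with respect to solutions. It does not say which case occurs. Barshad and Censor have recently extended this alternative [6] and studied the comparison with the unperturbed limit [7]. Restarted summable steps appear in [8]. Diminishing *nonsummable* steps are known to yield optimality [9], [10], so the substance of Theorem 1 lies in parts (ii) and (iii).

Several ingredients come from the theory of subgradient methods. With known constants, geometric steps give linear convergence at sharp minima; this goes back to Shor and Goffin [11]. Restart schemes for unknown constants are given in [12]–[14], where the concern is the iteration count rather than the total step size. Step reductions triggered by path length or displacement occur in [15] and [16]. Absorbing infeasibility into the decrease produced by the projections, as in (II.4), is also done in [17].

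Section II proves Theorem 1. Section III gives the planar examples behind Theorems 2 and 3. Section IV verifies (I.5) for standard problems and proves the acceleration result.

## II. PROOF OF THEOREM 1

Write $r_k=r(x^k)$. The function $\operatorname{Res}$ is convex and $\sqrt m$-Lipschitz. Let $p$ be the maximal length of a string, and put

$$c=p^{-2}\min_i\sum_{\omega\ni i}w(\omega)>0.$$

Apply a string $\omega$ to a point $y$, and let $S_\omega$ be the sum of the squared lengths of its projection moves. For $z\in C$, the squared distance to $z$ drops by at least $S_\omega$ along the string. If $i$ occurs in $\omega$, then $d(y,C_i)^2\le pS_\omega$, and at most $p$ indices occur. Averaging over the strings and using convexity gives

$$\|y-z\|^2-\|\mathbf Py-z\|^2\ \ge\ \sum_\omega w(\omega)S_\omega\ \ge\ c\operatorname{Res}(y)^2,\qquad z\in C. \tag{II.1}$$

In particular,

$$r_{k+1}\le r_k+\beta_k. \tag{II.2}$$

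We shall also use the elementary fact that $r_{k+1}^2\le r_k^2-2\delta r_k$, with $r_k>0$, implies $r_{k+1}\le r_k-\delta$.

**Claim 1:** *There is a closed ball $\mathcal B\supseteq X^*$ that contains all the iterates, for every choice of steps in $[0,1]$.*

Fix $z\in X^*$. The convex function $H=\max\{\phi-\phi^*,\operatorname{Res}\}$ is nonnegative, and its zero set is the bounded set $X^*$. Hence there are $a,R_0>0$ such that $H(x)\ge a\|x-z\|$ whenever $\|x-z\|\ge R_0$.

Let $\bar\phi$ be the maximum of $\phi$ on the closed unit ball about $z$. Choose $R_1\ge R_0$ such that, for all $\rho\ge R_1$,

$$a\rho>\max\{\bar\phi-\phi^*,\sqrt m\},\qquad c(a\rho-\sqrt m)^2\ge2\rho+1.$$

Suppose that $\rho=\|x^k-z\|\ge R_1$, and put $y=x^k+\beta_kv^k$.

If $\phi(x^k)>\bar\phi$, then $s^k\ne0$, and the subgradient inequality at the point $z-v^k$ gives $\langle v^k,z-x^k\rangle>1$. Therefore $\|y-z\|\le\rho$.

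If $\phi(x^k)\le\bar\phi$, then $\operatorname{Res}(x^k)\ge a\rho$, and (II.1) gives

$$\|\mathbf Py-z\|^2\le(\rho+1)^2-c(a\rho-\sqrt m)^2\le\rho^2.$$

In both cases the distance to $z$ does not increase. Since no iteration increases it by more than $1$, the ball about $z$ of radius $\max\{\|x^0-z\|,R_1+1\}$ proves the claim.

We now fix $R=\operatorname{diam}\mathcal B\ge2$ and a bound $G>0$ for the subgradients on $\mathcal B$. Since displacements never exceed $R$, a long test ends within $N+R/(\eta\beta)$ iterations. The rule is therefore well defined, and it has the following properties.

- Every epoch ends with a passed test whose step is the final value of $b$.
- All steps in epoch $j$ and later are at most $N_j^{-2}$.
- Epoch $j$ has at most $4N_j+RN_j^{9/4}$ iterations. The sum $\Sigma_j$ of its steps satisfies

$$\Sigma_j\le4/N_j+RN_j^{1/4}. \tag{II.3}$$

**Claim 2:** *Let $z\in X^*$, $\chi\ge0$ and $\Lambda\ge0$. If $\langle v^k,z-x^k\rangle\ge\chi-\Lambda\operatorname{Res}(x^k)$, then*

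$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\beta_k\chi+\big(1+2\Lambda\sqrt m+\Lambda^2/c\big)\beta_k^2. \tag{II.4}$$

*Under (I.5), there is a constant $A\ge1$ such that, for all $k$ and all $z\in X^*$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\beta_k\frac{\psi(r_k)}{G}+A\beta_k^2. \tag{II.5}$$

Drop the index $k$ and put $y=x+\beta v$. By (II.1),

$$\|\mathbf Py-z\|^2\le\|x-z\|^2-2\beta\chi+\beta^2+2\beta\Lambda\operatorname{Res}(x)-c\operatorname{Res}(y)^2.$$

We have $\operatorname{Res}(x)\le\operatorname{Res}(y)+\sqrt m\,\beta$ and $2\beta\Lambda u-cu^2\le\beta^2\Lambda^2/c$ for every real $u$. This proves (II.4).

For (II.5), the subgradient inequality first gives

$$\langle v,z-x\rangle\ge\frac{\phi(x)-\phi^*}{G}\qquad\text{if }\phi(x)\ge\phi^*. \tag{II.6}$$

This includes the case $s=0$, in which $\phi(x)=\phi^*$.

Let $\Delta=\phi^*-\min_{\mathcal B}\phi$. Put $g=G$ if $\Delta=0$, and $g=\Delta/(2R)$ otherwise. Then $0<g\le G$. We show that

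$$\langle v,z-x\rangle\ge\frac{\phi(x)-\phi^*}{g}\qquad\text{if }\phi(x)<\phi^*. \tag{II.7}$$

If $\phi(x)\ge\phi^*-\Delta/2$, comparison with a minimizer of $\phi$ on $\mathcal B$ gives $R\|s\|\ge\Delta/2$. Thus $\|s\|\ge g$, and (II.7) follows from the subgradient inequality. If $\phi(x)<\phi^*-\Delta/2$, the right side of (II.7) is less than $-R$, while the left side is at least $-R$.

Combining (II.6) and (II.7) with (I.5) yields

$$\langle v,z-x\rangle\ge\frac{\psi(r(x))}{G}-\frac Lg\operatorname{Res}(x).$$

So (II.5) follows from (II.4), with

$$A=1+\frac{2L\sqrt m}{g}+\frac{L^2}{cg^2}.$$

**Claim 3:** *Let $\varrho>0$, fix an epoch $j$, and consider the implication*

$$r_k\ge\varrho\quad\Longrightarrow\quad r_{k+1}\le r_k-2\eta_j\beta_k. \tag{II.8}$$

*(a) If (II.8) holds throughout a passed test of epoch $j$ with step $\beta$, then the test ends with $r\le\varrho+\beta$.*

*(b) If (II.8) holds in epoch $j$ and all later epochs, then $r_k\le\varrho+N_j^{-2}$ from the end of epoch $j$ on.*

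*(c) Under (I.5), the first $t$ iterations of a test with step $\beta$ satisfy*

$$\|x^{a+t}-x^a\|\le2r_a+\beta\sqrt{At}. \tag{II.9}$$

Suppose that all $t$ iterations of a passed test start with $r_k\ge\varrho$. Then $r$ drops by at least $2\eta_j\beta t$. This contradicts (I.4), because $r$ is 1-Lipschitz. Hence some iteration starts with $r_k<\varrho$. From then on, (II.2) and (II.8) keep $r$ at most $\varrho+\beta$. This proves (a), and the same invariance argument proves (b).

For (c), let $z$ be the point of $X^*$ nearest to $x^a$. Summing (II.5) gives $\|x^{a+t}-z\|^2\le r_a^2+A\beta^2t$, and the triangle inequality gives (II.9).

**Claim 4:** *Part (i) holds.*

Fix $\varepsilon>0$. By compactness, there is $\delta>0$ such that $H(x)\ge\delta$ for all $x\in\mathcal B$ with $r(x)\ge\varepsilon$. Suppose that $r_k\ge\varepsilon$. Either $\phi(x^k)-\phi^*\ge\delta$, and (II.6) applies, or $\operatorname{Res}(x^k)\ge\delta$. In both cases the hypothesis of (II.4) holds with

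$$\chi=\delta/G,\qquad\Lambda=(R+\chi)/\delta.$$

For all sufficiently small $\beta_k$ we obtain $r_{k+1}^2\le r_k^2-\beta_k\chi$, and hence $r_{k+1}\le r_k-\beta_k\chi/(2R)$. Thus Claim 3(b) applies with $\varrho=\varepsilon$ for every large $j$. It follows that $\limsup_k r_k\le\varepsilon$.

**Claim 5:** *Part (ii) holds.*

By (II.3), $\sum_k\beta_k^2\le\sum_jN_j^{-2}\Sigma_j<\infty$. Hence (II.5) shows that $\|x^k-z\|$ converges for each $z\in X^*$. By part (i), some cluster point of $\{x^k\}$ lies in $X^*$. Taking it as $z$ proves convergence.

To estimate the steps, define

$$\sigma(t)=\frac{\psi(t)}{Gt},\qquad u_j=\sup\{t\in(0,R]:\sigma(t)<4\eta_j\},$$

with $u_j=0$ if the set is empty. Since $\sigma$ is positive and nondecreasing, $u_j\to0$.

Suppose that $r_k\ge u_j+AN_j^{-7/4}$ and $\beta_k\le N_j^{-2}$. Then $\sigma(r_k)\ge4\eta_j$ and $A\beta_k\le\eta_jr_k$. By (II.5),

$$r_{k+1}^2\le r_k^2-4\eta_j\beta_kr_k,$$

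which gives (II.8). By Claim 3(b), from the end of epoch $j$ on,

$$r_k\le\rho_j:=u_j+2AN_j^{-7/4}. \tag{II.10}$$

Consider a long test in epoch $j+1$, with $N=N_{j+1}$, $\eta=\eta_{j+1}$ and $\beta=N^{-2}$. By (II.9) and (II.10), condition (I.4) holds as soon as

$$t\ge4A\sqrt N\qquad\text{and}\qquad t\ge\frac{4\rho_j}{\eta\beta}.$$

The rest of the epoch has at most $3N$ iterations. Consequently,

$$\Sigma_{j+1}\le\frac{4N+4A\sqrt N}{N^2}+\frac{4\rho_j}{\eta_{j+1}}\le\frac{5u_j}{\eta_j}+\frac{15A}{N_j}. \tag{II.11}$$

Let $J$ be the first epoch with $\rho_J\le\varepsilon$, and let $k(\varepsilon)$ be the index at its end. If $j<J$ and $u_j<\varepsilon/2$, then $u_j<2AN_j^{-7/4}$, so $u_j/\eta_j\le2A/N_j$. Also, $\Sigma_1\le3A+2R$ by (II.3). Since $\sum_j1/N_j=1$, we obtain

$$\sum_{j\le J}\Sigma_j\le28A+2R+5\sum_{j:\,u_j\ge\varepsilon/2}\frac{u_j}{\eta_j}. \tag{II.12}$$

For the indices in the last sum, $u_j\le2(u_j-\varepsilon/4)$. Moreover, $t<u_j$ implies $1/\eta_j<4/\sigma(t)$. The numbers $1/\eta_j$ form a geometric sequence with ratio $2^{1/4}$, and $(1-2^{-1/4})^{-1}<7$. Therefore

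$$\sum_{j:\,u_j\ge\varepsilon/2}\frac{u_j}{\eta_j}\le2\int_{\varepsilon/4}^R\ \sum_{j:\,u_j>t}\frac1{\eta_j}\,dt\le56\int_{\varepsilon/4}^R\frac{dt}{\sigma(t)}.$$

This proves (I.6). As $\varepsilon\to0$ we have $J\to\infty$, because every $\rho_j$ is positive. Under (I.7) the bound stays finite, so the whole series $\sum_k\beta_k$ converges.

**Claim 6:** *Part (iii) holds.*

Put $\nu=\min\{1,\mu/G\}$ and $\kappa=A/\nu$, so that $\Theta=\kappa/\nu$. If $r_k\ge\kappa\beta_k$, then (II.5) gives $r_{k+1}\le r_k-\nu\beta_k/2$. Together with (II.2), this yields

$$r_{k+1}\le\max\{r_k-\nu\beta_k/2,\ 2\kappa\beta_k\}. \tag{II.13}$$

Let $j_*$ be the first epoch with $N_{j_*}\ge512\Theta^2$; then $N_{j_*}<1024\Theta^2$. In epochs $j\ge j_*$ the tests have two properties.

- **(P1)** A passed test with step $\beta$ ends with $r\le2\kappa\beta$. Indeed, $\eta_j\le\nu/4$, so Claim 3(a) applies with $\varrho=\kappa\beta$.
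- **(P2)** A short test with step $\beta$ that starts with $r\le8\kappa\beta$ is passed. This follows from (II.9), since both $16\kappa$ and $\sqrt{AN_j}$ are at most $N_j^{3/4}/2$.

Let $b_j$ and $T_j$ be the values of $b$ and $T$ on entering epoch $j$, and suppose that $j>j_*$. By (P1), the epoch starts with $r\le2\kappa b_j$. Since $b_j\le4N_j^{-2}$, the initial replacement leaves $b\ge b_j/4$. Thus $r\le8\kappa b$, and (II.13) preserves this bound through Steps 1–3. By (P2), the test in Step 3 is passed whenever it is reached. Hence Step 4 does not occur, the epoch has at most $3N_j$ iterations, and throughout it

$$r_k\le8\kappa b_j,\qquad\beta_k\le b_j. \tag{II.14}$$

Suppose in addition that $T_j\ge16\Theta$. During Step 1, the inequality $r_k\le8\kappa\beta_k$ implies, by (II.13),

$$r_{k+1}\le8\kappa\Big(1-\frac1{16\Theta}\Big)\beta_k\le8\kappa\,e^{-1/T_j}\beta_k.$$

By induction, Step 2 starts with $r\le8\kappa b'$, and its test is passed by (P2).

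It follows that Step 3 is reached only if $T_j<16\Theta$. In that case $2T_j<32\Theta\le\sqrt{N_j}$, so $T$ is exactly doubled. Since $T_{j_*+1}\le\sqrt{N_{j_*}}<32\Theta$, we have

$$T_j<32\Theta,\qquad\forall j>j_*.$$

Put $\lambda_j=N_j/T_j$. If epoch $j>j_*$ ends at Step 2, then $b_{j+1}\le b_je^{-\lambda_j}$ and $\lambda_{j+1}=2\lambda_j$. If it ends at Step 3, then $b_{j+1}\le b_j$ and $\lambda_{j+1}=\lambda_j$. In either case $b_je^{\lambda_j}$ does not increase. As $b_{j_*+1}\le1$ and $\lambda_{j_*+1}<2048\Theta^2$, we get

$$b_j\le\exp\Big(2048\Theta^2-\frac{N_j}{32\Theta}\Big). \tag{II.15}$$

Let $k_0$ be the number of iterations in the first $j_*$ epochs. The bound on epoch lengths gives $k_0=O(R\Theta^{9/2})$, with an absolute constant. An iteration $k$ of epoch $j>j_*$ satisfies $k\le k_0+6N_j$. Now (II.14) and (II.15) prove (I.8) with

$$k_1=k_0+\big\lceil192\,\Theta\,(2048\Theta^2+\log 8\kappa)\big\rceil.$$

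This completes the proof of Theorem 1. □

The operator $\mathbf P$ entered only through (II.1). The theorem therefore remains true if the amalgamator changes between iterations, provided that $c$ stays bounded away from zero.

## III. TWO ILLUSTRATIONS IN THE PLANE

**Proof of Theorem 2.** Put $\tau(t)=\psi(t)/t$, and define

$$f(t)=\int_0^{|t|}8\tau(8u)\,du,\qquad C=\{(t,y):y\ge f(t)\},\qquad\phi(t,y)=y.$$

The function $f$ is convex and even, and $X^*=\{0\}$. Integrating over $[|t|/2,|t|]$ shows that $f(t)\ge\psi(4|t|)$.

To check the growth, let $(\bar t,\bar y)$ be the projection of a point $x$ onto $C$, and let $\delta=\operatorname{Res}(x)$. Then

$$\phi(x)+2\delta\ge\bar y+\delta,\qquad\|x\|\le\delta+\bar y+|\bar t|.$$

One of $\delta$, $\bar y$ and $|\bar t|$ is at least $\|x\|/4$. In each case $\bar y+\delta\ge\psi(\|x\|)$. So (I.5) holds with $L=2$.

Write $x^k=(t_k,y_k)$. Then $x^{k+1}$ is the projection of $(t_k,y_k-\beta_k)$ onto $C$. The normal-cone condition for this projection reads

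$$(t_k-t_{k+1},\ y_k-\beta_k-y_{k+1})=\lambda(\xi,-1),\qquad\lambda\ge0,\quad\xi\in\partial f(t_{k+1}).$$

Since $x^k\in C$, this vector has norm at most $\beta_k$, so $\lambda\le\beta_k$. The sign of $\xi$ shows inductively that $0\le t_{k+1}\le t_k$.

If $t_{k+1}<t_k$, then $0<\xi\le8\tau(8t)$ for every $t>t_{k+1}$. Hence

$$\int_{t_{k+1}}^{t_k}\frac{dt}{8\tau(8t)}\le\frac{t_k-t_{k+1}}{\xi}=\lambda\le\beta_k.$$

Summing over $k<M$, using $t_M\le\varepsilon$ and changing variables proves (I.9). □

A weaker obstruction is present in every problem with $m=1$ and a linear $\phi$ with unit gradient. For $x^0\in C$, the projection inequality gives

$$\|x^{k+1}-x^k\|^2\le\beta_k\big(\phi(x^k)-\phi(x^{k+1})\big).$$

By the Cauchy–Schwarz inequality, any steps for which $r(x^k)\to0$ satisfy

$$\Big(\sum_k\beta_k\Big)\big(\phi(x^0)-\phi^*\big)\ge r(x^0)^2.$$

A uniform bound on the total step size needed from feasible starting points therefore forces at least quadratic growth.

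**Proof of Theorem 3.** The iterates are $(t_k,0)$, and $|t_{k+1}-t_k|\le\beta_k|f'_+(t_k)|$. We construct inductively convex piecewise linear functions $f_\ell$ with unique minimizers, and intervals $I_\ell=\{f_\ell<h_\ell\}$. In the run on $f_\ell$, the first index $k_\ell$ with $t_k\in I_\ell$ will satisfy

$$\sum_{k<k_\ell}\beta_k\ge\ell.$$

Start with $f_0(t)=|t|$, $h_0=1$ and $k_0=0$.

Given stage $\ell$, put $t'=t_{k_\ell}$ and choose $h$ with $f_\ell(t')<h<h_\ell$. Inside the open interval $\{f_\ell<h\}$, choose an interval $U=[t'-\delta,t'+\delta]$ and a point $a\notin U$. Define

$$f_{\ell+1}(t)=\max\{f_\ell(t),\ h+\gamma|t-a|\}.$$

Here $\gamma\in(0,\delta]$ is so small that the first term is strictly larger everywhere outside $I_\ell$. Such a $\gamma$ exists because $f_\ell\ge h_\ell>h$ there and $f_\ell$ grows linearly at infinity. The unique minimizer of $f_{\ell+1}$ is $a$, and its slope on $U$ has modulus $\gamma$.

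Choose $h_{\ell+1}\in(h,h_\ell)$ so close to $h$ that $I_{\ell+1}$ misses $U$ and has length less than $1/(\ell+1)$. The closure of $I_{\ell+1}$ lies in $I_\ell$.

The runs on $f_\ell$ and $f_{\ell+1}$ agree until they reach $t'$ at index $k_\ell$. By hypothesis, the second run later enters $I_{\ell+1}$. To do so it must leave $U$, which costs steps of total size at least $\delta/\gamma\ge1$. This completes the induction.

Let $f=\sup_\ell f_\ell$. It agrees with $f_\ell$ on a neighborhood of the complement of $I_\ell$, and convexity bounds it by $h_\ell$ on $I_\ell$. Thus $f$ is finite, convex and coercive. Since $f\le h_{\ell+1}<h_\ell$ on $I_{\ell+1}$, its minimizers lie in every $I_\ell$, so there is exactly one. The run on $f$ uses the same first $k_\ell$ steps as the run on $f_\ell$, for every $\ell$. Hence $\sum_k\beta_k=\infty$. □

## IV. APPLICABILITY TO LINEAR PROGRAMMING AND TOMOGRAPHY

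Suppose that $d(x,C)\le\kappa_0\operatorname{Res}(x)$ on a neighborhood of $X^*$. This *linear regularity* holds if the sets are polyhedral [18] or have a common interior point [19]. Define

$$\psi_0(t)=\inf\{\phi(x)-\phi^*:\ x\in C,\ r(x)=t\}\in(0,\infty].$$

Positivity follows from compactness. Convexity along the segment from $x$ to its nearest point in $X^*$ shows that $\psi_0(t)/t$ is nondecreasing.

Let $G_0$ be a Lipschitz constant of $\phi$ near $X^*$, and put $L=\kappa_0(G_0+1)$. If $x$ is near $X^*$ and $\bar x$ is its projection onto $C$, then

$$\phi(x)-\phi^*+L\operatorname{Res}(x)\ \ge\ \phi(\bar x)-\phi^*+\|x-\bar x\|\ \ge\ \min\{\psi_0(r(x)/2),\ r(x)/2\}.$$

The left side is convex and vanishes on $X^*$, so this bound extends linearly to larger distances. Thus (I.5) holds with $\psi(t)=\min\{\psi_0(t/2),t/2\}$ near zero. In particular, Theorem 1(ii) applies to every linearly regular problem with nonempty bounded solution set.

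Part (iii) applies in two cases of practical interest.

- **Polyhedral sets and polyhedral $\phi$.** Hoffman's lemma [18] gives $\psi_0(t)\ge\mu_0t$ for some $\mu_0>0$. This covers linear programming, $\ell_1$ minimization and anisotropic total variation. It bears on the question, raised in [20], of what superiorization can do for linear optimization: with the step rule, (I.3) solves every linear program with nonempty bounded solution set, at a linear rate and with summable steps.

- **Hyperplanes and a sharp phantom.** Suppose that $x^*\in C$ and that the directional derivative $\phi'(x^*;u)$ is positive for every nonzero $u$ parallel to $C$. Compactness of the unit sphere gives $\phi(x)-\phi(x^*)\ge\mu_0\|x-x^*\|$ on $C$. The iterates then recover $x^*$ exactly. This criterion applies to the isotropic total variation used in [1], although we have not verified it for the phantom used there.

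Adding equations satisfied by the phantom can only increase $\operatorname{Res}$, so it preserves (I.5) with the same $\mu$ and $L$. It can nevertheless make the linear system arbitrarily ill-conditioned. This gives a rigorous version of the speedup observed in [1].

**Corollary.** *Let $m\ge2$, and let $C_1,\dots,C_{m-1}$ be hyperplanes. Suppose that minimizing $\phi$ over their intersection has a unique solution $x^*$ and linear growth in the sense of (I.5). Fix a starting point $x^0$ whose projection onto that intersection is not $x^*$, and fix an amalgamator for $m$ sets. There are $c_1,c_2>0$ such that, for every sufficiently small $\varepsilon>0$, some hyperplane $C_m$ through $x^*$ has both of the following properties.*

*(a) The unperturbed method has $\operatorname{Res}(x^k)>\varepsilon$ for all $k\le c_1\varepsilon^{-2}$.*

*(b) With the step rule, $\operatorname{Res}(x^k)\le\varepsilon$ and $\|x^k-x^*\|\le\varepsilon$ for all $k\ge c_2\log(1/\varepsilon)$.*

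*Proof.* Let $a_i$ be unit normals of the given hyperplanes, and put $u^k=x^k-x^*$. By the assumption on $x^0$, there is a unit vector $q$ orthogonal to $a_1,\dots,a_{m-1}$ with $\gamma=\langle q,u^0\rangle>0$. Let $C_m$ pass through $x^*$ with unit normal

$$a_m=\cos\theta\,a_1+\sin\theta\,q,\qquad\sin\theta=3\varepsilon/\gamma.$$

The lower bound on $H$ in Claim 1 and the inequality (I.5) can both be taken from the first $m-1$ hyperplanes alone. Hence $\mathcal B$, $G$, $A$, $\Theta$ and the bound on $k_1$ are independent of $\varepsilon$. Since $\operatorname{Res}(x)\le\sqrt m\,\|x-x^*\|$, part (b) follows from (I.8).

In the unperturbed method, only the projection onto $C_m$ changes $\langle q,u\rangle$, and it does so by $\sin\theta$ times the length of the move. By (II.1) and the Cauchy–Schwarz inequality,

$$|\langle q,u^{k+1}-u^k\rangle|\le\sin\theta\,\sqrt p\,\big(\|u^k\|^2-\|u^{k+1}\|^2\big)^{1/2}.$$

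Summing gives $|\langle q,u^k-u^0\rangle|\le\sin\theta\,\sqrt{pk}\,\|u^0\|$. Thus $\langle q,u^k\rangle\ge\gamma/2$ as long as

$$k\le\frac{\gamma^4}{36\,p\,\|u^0\|^2\,\varepsilon^2}.$$

For these $k$,

$$\frac{3\varepsilon}2\le\sin\theta\,\langle q,u^k\rangle\le|\langle a_m,u^k\rangle|+|\langle a_1,u^k\rangle|\le\sqrt2\operatorname{Res}(x^k).$$

This proves (a). □

## V. SUMMARY

For the subgradient perturbations of [1], on consistent problems with nonempty bounded solution set and growth $\psi$, summable steps can guarantee exact minimization precisely when $\int_0^1t\,dt/\psi(t)<\infty$. One rule achieves this without knowing $\psi$. Under linear growth it converges linearly, and on suitable ill-conditioned systems it reduces the number of sweeps from order $\varepsilon^{-2}$ to order $\log(1/\varepsilon)$.

The threshold is a worst-case statement over problems with a given growth function, and it concerns the directions in (I.3). Without (I.5) we prove only that the iterates approach the solution set. The constants have not been optimized, and we have not treated inconsistent data or tested the rule numerically.
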